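\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bI}{\mathbf I}
\newcommand{\bH}{\mathbf H}
\newcommand{\bM}{\mathbf M}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bSigma}{\mathbf\Sigma}
\newcommand{\bOmega}{\mathbf\Omega}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{center}
{\bf\large On linear functions of a singular Wishart matrix\\ with real degrees of freedom in high dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A $k\times k$ Wishart matrix with non-singular covariance matrix does not exist when the number $n$ of degrees of freedom is non-integer and smaller than $k-1$. We show that for $p$ linear functions of the matrix the role of $k$ is taken over by $p$. There is an absolute constant $C$ such that their joint distribution exists and is log-concave for every real $n\ge Cp$, whatever the size of the matrix, the covariance matrix and the non-centrality matrix. The order $p$ is optimal for existence in the non-central family, and it is optimal for log-concavity already in the central one. Both lower bounds come from the product of a Wishart matrix and a fixed vector. For $n\ge Cp$ and under a non-degeneracy condition, the density equals its saddlepoint approximation up to a factor $\exp(O(p^2/n))$, uniformly in the interior of the support. Finally, in the central case, the linear functions are infinitely divisible for every covariance matrix if and only if at most two of them are linearly independent or all of them are functions of one matrix-vector product.
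\end{abstract}

\noindent AMS Classification: 60E05, 60E07, 60E10, 62E20, 62H10

\section{Introduction}

The Wishart distribution is seldom observed as a whole. Portfolio variances, covariances with a benchmark and sums of squares are linear functions of a sample covariance matrix, and in high dimension their number is usually much smaller than the size of the matrix. The matrix is then often singular, has no Lebesgue density and is supported on a non-convex set. It is natural to ask how much of this irregularity is inherited by a given collection of linear functions.

Let $\bA=\sum_{l=1}^n x_lx_l^T$ with independent $x_l\sim\mathcal N_k(\mu_l,\bSigma)$, and put $\bOmega=\sum_l\mu_l\mu_l^T$. For symmetric matrices $\bQ_1,\dots,\bQ_p$, the vector $y=(\tr\bQ_1\bA,\dots,\tr\bQ_p\bA)^T$ has the characteristic function
\begin{equation}\label{cf}
\varphi_n(t)=\det(\bI-2i\bSigma\bQ(t))^{-n/2}
\exp\left(i\tr\left[\bOmega\bQ(t)(\bI-2i\bSigma\bQ(t))^{-1}\right]\right),
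\end{equation}
where $\bQ(t)=\sum_jt_j\bQ_j$ and the power is defined by continuity from $t=0$. Formula \eqref{cf} makes sense for every real $n>0$ and all positive semi-definite $\bSigma$ and $\bOmega$. We say that the distribution of $y$ \emph{exists} if $\varphi_n$ is a characteristic function.

One case is completely explicit. Bodnar, Mazur and Okhrin \cite{BMO} and, for singular matrices, Bodnar, Mazur, Muhinyuza and Parolya \cite{BMMP} studied the product of a central Wishart matrix and a vector. For a fixed vector $u$ and a $p\times k$ matrix $\bM$, their stochastic representation reads
\begin{equation}\label{rep}
\bM\bA u\stackrel d=\zeta\bM\bSigma u+\sqrt\zeta\left(u^T\bSigma u\,\bM\bSigma\bM^T-\bM\bSigma uu^T\bSigma\bM^T\right)^{1/2}z_0,
\end{equation}
with independent $\zeta\sim\chi^2_n$ and $z_0\sim\mathcal N_p(0,\bI)$. The right-hand side is defined for every real $n>0$, and it does not notice whether $n$ is larger or smaller than $k$.

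The whole matrix behaves differently. L\'evy \cite{Levy} found that it is not infinitely divisible. For non-singular $\bSigma$ it exists exactly when $n\ge k-1$, or $n$ is an integer and $\operatorname{rank}\bOmega\le n$; see Gindikin \cite{Gin}, Letac and Massam \cite{LM}, and Graczyk, Ma{\l}ecki and Mayerhofer \cite{GMM}. For the diagonal of a central matrix, Royen \cite{Roy} showed that $n>\lfloor(k-1)/2\rfloor$ suffices. In the central case, log-concavity of linear functions follows from that of the Wishart density when $n\ge k+1$. All these conditions involve $k$. Existence is also a question about the complete monotonicity of negative powers of polynomials, studied by Scott and Sokal \cite{SS} and in \cite{MSUZ,KMS}.

We prove that the independence of $k$ seen in \eqref{rep} is a general phenomenon. The distribution of $y$ exists and is log-concave for every real $n\ge Cp$, where $C$ is an absolute constant. The matrix-vector product shows that the order $p$ cannot be lowered, for existence when $\bOmega$ is arbitrary and for log-concavity even when $\bOmega=\mathbf 0$. In the central case this product is also the only collection of more than two linearly independent functions that exists for all $n>0$ and all $\bSigma$.

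The difficulty lies in the proportional regime. Saddlepoint approximations \cite{Dan} in growing dimension were analysed by Tang and Reid \cite{TR} and Katsevich \cite{Kat}. Barvinok and Rudelson \cite{BR} used a related Fourier integral to solve systems of quadratic equations. Arguments of this kind compare the integral with a Gaussian one. When $p$ is proportional to $n$, the Gaussian value can be wrong by a factor exponential in $n$, so this comparison does not determine the sign. We construct the logarithm of the integral instead. For this we use the flow equation of Polchinski \cite{Pol} and a majorant in the spirit of Brydges and Kennedy \cite{BK}. The flow is truncated at a polynomial degree of order $n$, and an estimate for the Laplacian on the complex ball gives the linear dependence on $p$.

Section 2 develops this tool and a general existence criterion. Section 3 applies it to the Wishart distribution and classifies the infinitely divisible cases. Section 4 compares the density approximation with an exact formula, and Section 5 gives a summary.

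\section{Preliminary results}

We write $|t|$ for the Hermitian norm on $\mathbb C^p$ and $t\cdot v=\sum_at_av_a$. For a homogeneous polynomial $P$, let $\|P\|=\sup\{|P(t)|:t\in\mathbb C^p,\ |t|\le1\}$. The constants in $O(\cdot)$ are absolute.

The second inequality of Proposition \ref{p1} is the source of the linear threshold. Estimating each second derivative separately would give $j^2p$ in place of $j(j+p)$.

\begin{proposition}\label{p1}
Let $P$ be a homogeneous polynomial of degree $j\ge1$ on $\mathbb C^p$. Then
\[
|\nabla P(t)|\le j\|P\|\,|t|^{j-1},\qquad \|\Delta P\|\le2e\,j(j+p)\|P\|.
\]
If $P$ is real and $|P|\le1$ on the real unit ball, then $\|P\|\le2^{j/2}$.
\end{proposition}

\begin{proof}
By Banach's theorem \cite{Ban}, a homogeneous polynomial on a real or complex Hilbert space has the same norm as the associated symmetric multilinear form. This gives the first inequality. It also gives $|P(x+iv)|\le(|x|+|v|)^j$ for real $x,v$ under the assumption of the last statement, which proves that statement.

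For the Laplacian, let $|t|=1$ and fix a coordinate $a$. Put $\rho=(j^2|t_a|^2+j)^{-1/2}$ and $x=j\rho|t_a|$, so that $j\rho^2=1-x^2$. For complex $z$ with $|z|=\rho$,
\[
|t+ze_a|^j\le(1+2\rho|t_a|+\rho^2)^{j/2}\le\exp\left(x+\tfrac12(1-x^2)\right)\le e.
\]
Cauchy's estimate yields $|\partial_a^2P(t)|\le2e(j^2|t_a|^2+j)\|P\|$. It remains to sum over $a$.
\end{proof}

The next proposition determines the sign of a Fourier integral whose dimension is proportional to the large parameter.

\begin{proposition}\label{p2}
There are absolute constants $C_1>0$ and $C_0\ge2C_1$ with the following property. Let $\alpha\ge C_0p$. Let $\psi:\R^p\to\mathbb C$ be continuous with $\psi(-t)=\overline{\psi(t)}$ and
\begin{equation}\label{tail}
|\psi(t)|\le(1+|t|^2/\alpha)^{-\alpha/2}.
\end{equation}
Suppose that $\psi(t)=\exp(-|t|^2/2+\sum_{j\ge3}K_j(it))$ for $|t|<\sqrt\alpha$, where $K_j$ is a real homogeneous polynomial of degree $j$ with $|K_j(t)|\le\alpha(|t|^2/\alpha)^{j/2}$ on $\R^p$. Then the real function
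\[
h(x)=(2\pi)^{-p/2}\int_{\R^p}e^{-ix\cdot t}\psi(t)\,dt
\]
satisfies $h(0)>0$ and, with the operator norm in the second bound,
\[
|\log h(0)|\le C_1p^2/\alpha,\qquad\|\nabla^2\log h(0)+\bI\|\le C_1p/\alpha.
\]
\end{proposition}

\begin{proof}
Put $P_j(t)=K_j(it)$. By Proposition \ref{p1}, $\|P_j\|\le\alpha(2/\alpha)^{j/2}$. Let $\varepsilon=10^{-4}$ and $R=\tau\sqrt\alpha$, where the absolute constant $\tau<1/4$ is so small that
\begin{equation}\label{init}
\sum_{j\ge3}j\|P_j\|(2R)^{j-1}\le\frac{R}{2\tau^2}\sum_{j\ge3}j(2\sqrt2\,\tau)^j\le\varepsilon R.
\end{equation}
By taking $C_0$ large, we may assume that $p/R^2$, and hence $1/R$, is below any prescribed absolute constant. In particular, $h$ is twice continuously differentiable. Let $D=\lfloor R^2/8\rfloor$, so that $D+p\le R^2/4$.

\emph{Step 1: the truncated flow.} We define $U(s,t)=\sum_{j=0}^DU_j(s,t)$, with $U_j$ homogeneous of degree $j$ in $t$, by the finite system of ordinary differential equations
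\begin{equation}\label{flow}
\partial_sU_j=\frac12\Delta U_{j+2}+\frac12\sum_{l+m=j+2}\nabla U_l\cdot\nabla U_m,\qquad0\le j\le D.
\end{equation}
Here $U_j=0$ for $j>D$. At $s=0$ we take $U_j=P_j$ for $3\le j\le D$ and $U_j=0$ for $j\le2$. The polynomials $U_j(s,-ix)$ solve a real system with real initial values, so their coefficients are real.

The functions $a_j(s)=\|U_j(s,\cdot)\|$ are locally Lipschitz. By Proposition \ref{p1}, almost everywhere,
\begin{equation}\label{aj}
a_j'\le e(j+2)(j+2+p)a_{j+2}+\frac12\sum_{l+m=j+2}lm\,a_la_m.
\end{equation}
Let $g(s,\rho)=\sum_{j\ge1}ja_j(s)\rho^{j-1}$. We multiply \eqref{aj} by $j\rho^{j-1}$ and sum. Since $j+2+p\le R^2/4$ whenever $a_{j+2}\ne0$, we get
\[
\partial_sg\le\left(\frac{eR^2}{4\rho}+g\right)\partial_\rho g.
\]
As $e/4+1/4<1$, the function $s\mapsto g(s,(2-s)R)$ is non-increasing on $[0,1]$ as long as it is at most $R/4$. By \eqref{init} it starts at a value not exceeding $\varepsilon R$. The constant term $U_0$ does not enter the right-hand side of \eqref{flow}. Hence the solution exists on $[0,1]$, and
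\begin{equation}\label{maj}
\sum_{j\ge1}ja_j(s)R^j\le\varepsilon R^2,\qquad0\le s\le1.
\end{equation}

In particular, $a_j\le\varepsilon R^{2-j}$ for $j\ge1$. Inserting this in \eqref{aj} gives
\[
a_1'\le O(p/R+a_1),\qquad a_2'\le O(p/R^2+a_1/R+a_2),\qquad a_0'\le O(pa_2+a_1^2).
\]
These three functions vanish at $s=0$, so Gronwall's inequality yields
\begin{equation}\label{low}
a_1=O(p/R),\qquad a_2=O(p/R^2),\qquad a_0=O(p^2/R^2).
\end{equation}
Since $p/R^2$ is small, $a_0\le\varepsilon R^2$. Therefore $|U(s,t)|\le2\varepsilon R^2$ for complex $t$ with $|t|\le R$.

\emph{Step 2: comparison with the heat equation.} The residual
\[
\mathcal E=\partial_sU-\tfrac12\Delta U-\tfrac12\nabla U\cdot\nabla U
\]
consists of the terms of $-\frac12\nabla U\cdot\nabla U$ of degree greater than $D$. By \eqref{maj}, $|\mathcal E|\le2^{-D}R^2$ for complex $t$ with $|t|\le R/2$.

For real $t$, let $\chi(t)=\chi_0(|t|^2/R^2)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$ such that $\chi=1$ for $|t|\le R/8$ and $\chi=0$ for $|t|\ge R/4$. Put $w=\chi e^U$ and
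\[
b=\left(\partial_s-\tfrac12\Delta\right)w=e^U\left(\chi\mathcal E-\nabla\chi\cdot\nabla U-\tfrac12\Delta\chi\right).
\]
By Cauchy's estimates, $b$ and its partial derivatives in $t$ of order at most two are
\[
O\left(R^2e^{2\varepsilon R^2}\left(2^{-D}+\mathbf 1_{\{|t|\ge R/8\}}\right)\right).
\]
With $z_0\sim\mathcal N_p(0,\bI)$, Duhamel's formula states that
\[
\E\,w(0,x+z_0)=w(1,x)-\int_0^1\E\,b(s,x+\sqrt{1-s}\,z_0)\,ds.
\]
Call a quantity negligible if it is $O(e^{-R^2/400})$. Since $\mathbb P(|z_0|\ge R/8)\le2^{p/2}e^{-R^2/256}$, the last integral and its partial derivatives of order at most two are negligible at $x=0$. We multiply the formula by $e^{|x|^2/2}$ and conclude that the entire functions
\begin{equation}\label{two}
(2\pi)^{-p/2}\int e^{x\cdot t}e^{-|t|^2/2}w(0,t)\,dt
\qquad\text{and}\qquad
\exp\left(\tfrac12x\cdot x+U(1,x)\right)
\end{equation}
have the same Taylor coefficients of order at most two, up to negligible errors.

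\emph{Step 3: return to $\psi$.} On the support of $\chi$ we have $\sum_{j>D}|P_j|\le2^{-D}R^2$ by \eqref{init}. So $e^{-|t|^2/2}w(0,t)$ may be replaced by $\chi\psi$ in these coefficients, with negligible error.

For $|t|\ge R/8$, \eqref{tail} gives $|\psi(t)|\le e^{-R^2/260}(1+|t|^2/\alpha)^{-\alpha/4}$. With $\beta=\alpha/4-1$,
\[
(2\pi)^{-p/2}\int(1+|t|^2)(1+|t|^2/\alpha)^{-\alpha/4}dt
\le\alpha\left(\frac\alpha2\right)^{p/2}\frac{\Gamma(\beta-p/2)}{\Gamma(\beta)}\le\alpha2^p.
\]
Thus the contribution of $(1-\chi)\psi$ to the moments of order at most two is negligible as well.

We now replace $x$ by $-ix$ in \eqref{two}. The functions $h(x)$ and $\exp(-|x|^2/2+U(1,-ix))$ have the same derivatives of order at most two at zero, up to negligible errors. The number $U(1,0)$ is real and at least $-\varepsilon R^2$, and $\varepsilon<1/400$. Hence $h(0)>0$, and
\[
|\log h(0)|\le a_0(1)+O(R^{-2}),\qquad\|\nabla^2\log h(0)+\bI\|\le2a_2(1)+O(R^{-2}).
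\]
The bounds follow from \eqref{low}. Finally, we increase $C_0$ so that $C_0\ge2C_1$.
\end{proof}

We apply Proposition \ref{p2} at every exponential tilt. Let $\Theta\subset\R^p$ be open and convex with $0\in\Theta$. Let $K$ be holomorphic on $\Theta+i\R^p$ and real on $\Theta$, with $K(0)=0$. Write $|v|_\theta^2=v^TK''(\theta)v$. We impose the following conditions for all $\theta\in\Theta$ and $v\in\R^p$.
\begin{description}
\item[(A1)] $K''(\theta)$ is positive definite, and $K$ tends to $+\infty$ at every boundary point of $\Theta$.
\item[(A2)] For $j\ge3$, the coefficient of $s^j$ in $K(\theta+sv)$ has modulus at most $\alpha(|v|_\theta^2/\alpha)^{j/2}$.
\item[(A3)] $\operatorname{Re}K(\theta+iv)\le K(\theta)-\frac\alpha2\log(1+|v|_\theta^2/\alpha)$.
\end{description}
It is not assumed that $K$ is a cumulant generating function. For $y=\nabla K(\theta)$, define the saddlepoint approximation
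\begin{equation}\label{sp}
\hat f(y)=(2\pi)^{-p/2}\det K''(\theta)^{-1/2}\exp(K(\theta)-\theta\cdot y).
\end{equation}

\begin{proposition}\label{p3}
Let (A1)--(A3) hold with $\alpha\ge C_0p$. Then $e^K$ is the moment generating function on $\Theta$ of a continuous log-concave probability density $f$, whose characteristic function is $e^{K(it)}$. The density is positive on the open convex set $\mathcal Y=\nabla K(\Theta)$ and zero elsewhere. For $y=\nabla K(\theta)$ and $\bH=K''(\theta)$,
\begin{equation}\label{bounds}
\left|\log\frac{f(y)}{\hat f(y)}\right|\le\frac{C_1p^2}\alpha,\qquad
\left\|\bH^{1/2}\nabla^2\log f(y)\,\bH^{1/2}+\bI\right\|\le\frac{C_1p}\alpha.
\end{equation}
\end{proposition}

\begin{proof}
Define
\begin{equation}\label{inv}
f(y)=(2\pi)^{-p}\int_{\R^p}\exp\left(K(\theta+it)-(\theta+it)\cdot y\right)dt.
\end{equation}
By (A3), the integrand has an integrable bound, locally uniformly in $\theta$. Thus $f$ is real and continuous, and by Cauchy's theorem it does not depend on $\theta\in\Theta$.

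Let $y=\nabla K(\theta)$. The function
\[
\psi(t)=\exp\left(K(\theta+i\bH^{-1/2}t)-K(\theta)-iy\cdot\bH^{-1/2}t\right)
\]
satisfies the assumptions of Proposition \ref{p2}, and
\[
f(y+\bH^{1/2}x)=\hat f(y)\exp(-\theta\cdot\bH^{1/2}x)\,h(x).
\]
This proves $f(y)>0$ and \eqref{bounds}. Since $C_1p/\alpha\le1/2$, the Hessian of $\log f$ is negative definite on $\mathcal Y$.

Extend $K$ by $+\infty$ outside $\Theta$, and let $K^*$ be its convex conjugate. By (A1), $K$ is a closed convex function of Legendre type. Hence $\nabla K$ maps $\Theta$ bijectively onto the interior of the convex set $\{K^*<\infty\}$ \cite[Theorem 26.5]{Roc}. In particular, $\mathcal Y$ is open and convex.

Let $G$ be smooth and supported in a closed ball disjoint from $\overline{\mathcal Y}$. There are $v$ and $m$ such that $v\cdot y\le m$ on $\overline{\mathcal Y}$ and $v\cdot y\ge m+1$ on the ball. Since $K^*\ge-K(0)=0$, we have
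\[
K(sv)=\sup_y\{sv\cdot y-K^*(y)\}\le sm\qquad(s>0),
\]
and so $sv\in\Theta$. Integration by parts gives
\[
\left|\int e^{-(sv+it)\cdot y}G(y)\,dy\right|\le C_G(1+|t|)^{-p-1}e^{-s(m+1)}.
\]
We use \eqref{inv} with $\theta=sv$ together with (A3), and let $s\to\infty$. The result is $\int fG=0$. Thus $f$ vanishes outside $\overline{\mathcal Y}$, and by continuity also on the boundary. So $f$ is non-negative and log-concave.

Finally, $e^{\theta\cdot y}f(y)$ is the inverse Fourier transform of the bounded, continuous and integrable function $e^{K(\theta+it)}$. Integrating it against $e^{-\eta|y|^2}$ and letting $\eta\downarrow0$ gives $\int e^{\theta\cdot y}f(y)\,dy=e^{K(\theta)}$ by monotone convergence. For $\theta=0$ this shows that $f$ is a probability density, and Fourier inversion identifies its characteristic function.
\end{proof}

The criterion is not restricted to determinants. A real homogeneous polynomial $P$ is hyperbolic with respect to $x_0$ if $P(x_0)>0$ and $s\mapsto P(v+sx_0)$ has only real roots for every real $v$. Its hyperbolicity cone is the connected component of $\{P\ne0\}$ containing $x_0$.

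\begin{corollary}\label{c1}
Let $P$ be a hyperbolic polynomial in $p$ variables, and let $\alpha\ge C_0p$. Then, on the hyperbolicity cone, $P^{-\alpha}$ is the Laplace transform of a positive measure.
\end{corollary}

\begin{proof}
By G{\aa}rding \cite{Gar}, the cone is convex. Moreover, for $x$ in the cone and real $v$, one has $P(x-sv)=P(x)\prod_l(1-s\lambda_l)$ with real $\lambda_l$, and all $\lambda_l$ vanish only if $P$ is invariant under translations along $v$. We factor out these directions and normalise $P(x_0)=1$. Then $K(\theta)=-\alpha\log P(x_0-\theta)$ is holomorphic on the tube, and $|v|_\theta^2=\alpha\sum_l\lambda_l^2$. Conditions (A1)--(A3) follow from $|\sum_l\lambda_l^j|\le(\sum_l\lambda_l^2)^{j/2}$ and $\prod_l(1+\lambda_l^2)\ge1+\sum_l\lambda_l^2$.
\end{proof}

The existence of some such exponent was conjectured in \cite{MSUZ}; see also \cite{SS,KMS}. We claim no priority for that qualitative statement. The criterion supplies the linear order, which is optimal because the Lorentz form requires $\alpha\ge(p-2)/2$ \cite{SS}.

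\section{Main results}

Throughout this section $\bSigma$ and $\bOmega$ are positive semi-definite $k\times k$ matrices of any rank, and $n>0$ is real. No relation between $n$ and $k$ is assumed.

\subsection{Finite sample results}

We call the model \emph{regular} if the range of $\bOmega$ lies in the range of $\bSigma$ and the matrices $\bSigma\bQ_j\bSigma$, $j=1,\dots,p$, are linearly independent. Theorem \ref{t1} does not require regularity, but its proof starts with this case.

\begin{theorem}\label{t1}
There is an absolute constant $C$ such that, for every real $n\ge Cp$ and all $k$, $\bSigma$, $\bOmega$ and $\bQ_1,\dots,\bQ_p$, the function \eqref{cf} is the characteristic function of a log-concave probability distribution on $\R^p$.
\end{theorem}

\begin{proof}
Put $C=2C_0$ and $\alpha=n/2$. Assume first that the model is regular. Write $\bSigma=\mathbf F\mathbf F^T$ with $\mathbf F$ of full column rank, and $\bOmega=\mathbf F\widetilde\bOmega\mathbf F^T$. Replacing $(\bSigma,\bOmega,\bQ_j)$ by $(\bI,\widetilde\bOmega,\mathbf F^T\bQ_j\mathbf F)$ does not change \eqref{cf}. We may therefore assume that $\bSigma=\bI$ and that the $\bQ_j$ are linearly independent.

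Let $\bZ(\theta)=\bI-2\bQ(\theta)$, let $\Theta$ be the set where $\bZ(\theta)$ is positive definite, and put
\begin{equation}\label{K}
K(\theta)=-\alpha\log\det\bZ(\theta)+\tfrac12\tr\left[\bOmega(\bZ(\theta)^{-1}-\bI)\right].
\end{equation}
This function is holomorphic on $\Theta+i\R^p$ and tends to $+\infty$ at the boundary of $\Theta$. Also $e^{K(it)}=\varphi_n(t)$.

Fix $\theta\in\Theta$ and $v\in\R^p$. Let $\lambda_l$ be the eigenvalues of $2\bZ^{-1/2}\bQ(v)\bZ^{-1/2}$. Let $\omega_l\ge0$ be the diagonal entries of $\bZ^{-1/2}\bOmega\bZ^{-1/2}$ in a corresponding orthonormal eigenbasis. Then
\[
K(\theta+sv)-K(\theta)=\sum_l\left(-\alpha\log(1-s\lambda_l)+\frac{\omega_l}2\,\frac{s\lambda_l}{1-s\lambda_l}\right),
\qquad|v|_\theta^2=\sum_l(\alpha+\omega_l)\lambda_l^2.
\]
This gives (A1). The coefficient of $s^j$ is $\sum_l(\alpha/j+\omega_l/2)\lambda_l^j$, and $\lambda_l^2\le|v|_\theta^2/\alpha$, which gives (A2). For $s=i$, the inequality $x\ge\log(1+x)$ yields
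\begin{align*}
K(\theta)-\operatorname{Re}K(\theta+iv)
&=\frac\alpha2\sum_l\left(\log(1+\lambda_l^2)+\frac{\omega_l\lambda_l^2}{\alpha(1+\lambda_l^2)}\right)\\
&\ge\frac\alpha2\sum_l\log\left(1+\frac{(\alpha+\omega_l)\lambda_l^2}\alpha\right)
\ge\frac\alpha2\log\left(1+\frac{|v|_\theta^2}\alpha\right).
\end{align*}
This is (A3), so Proposition \ref{p3} proves the theorem for regular models.

If $\bSigma$ is non-singular and the $\bQ_j$ are linearly dependent, we apply the result to a basis of their span and take a linear image. For arbitrary $\bSigma$, we apply it to $\bSigma+\eta\bI$ and let $\eta\downarrow0$. The characteristic functions converge pointwise to the continuous function \eqref{cf}, so L\'evy's continuity theorem applies. Linear images and weak limits of log-concave distributions are log-concave \cite{Bor}.
\end{proof}

For integer $n$ with $Cp\le n<\operatorname{rank}\bSigma$ and $\operatorname{rank}\bOmega\le n$, Theorem \ref{t1} concerns an ordinary singular Wishart matrix. Its support is not convex, and yet all of its $p$-dimensional linear images are log-concave.

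The next theorem shows that the order of the threshold cannot be improved.

\begin{theorem}\label{t2}
Let $u$ be the first coordinate vector.
\begin{description}
\item[(a)] Let $k=p\ge2$, $\bSigma=uu^T$, $\bOmega=\bI-uu^T$ and $y=\bA u$. The distribution of $y$ exists if and only if $n\ge p-1$.
\item[(b)] Let $k=p+1$, $\bSigma=\bI$, $\bOmega=\mathbf 0$, and let $y$ consist of the last $p$ coordinates of $\bA u$. The distribution of $y$ exists for all $n>0$, but it is not log-concave if $n\le p$.
\end{description}
\end{theorem}

\begin{proof}
(a) For $t=(t_1,s)$ with $s\in\R^{p-1}$, formula \eqref{cf} becomes
\[
\varphi_n(t)=(1-2it_1)^{-n/2}\exp\left(-\frac{|s|^2}{2(1-2it_1)}\right).
\]
For $n=p-1$ this is the characteristic function of $(|b|^2,b)$ with $b\sim\mathcal N_{p-1}(0,\bI)$. For larger $n$ we add an independent $\chi^2_{n-p+1}$ variable to the first coordinate.

Conversely, suppose that $(a,b)$ has characteristic function $\varphi_n$. Then $b$ is standard normal, and the uniqueness of the Fourier transform in $s$ gives
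\[
\E(e^{it_1a}\mid b)=(1-2it_1)^{-(n-p+1)/2}e^{it_1|b|^2}.
\]
The left-hand side has modulus at most one, so $n\ge p-1$.

(b) By \eqref{rep}, $y\stackrel d=\sqrt\zeta z_0$. As $y\to0$, its density increases to $(2\pi)^{-p/2}\E\zeta^{-p/2}$, which is infinite for $n\le p$. A log-concave probability density is bounded.
\end{proof}

We now determine when no restriction on $n$ is needed in the central case. For $\bOmega=\mathbf 0$ we have $\varphi_n=\varphi_1^n$, so existence for all $n>0$ is the same as infinite divisibility.

\begin{theorem}\label{t3}
Let $\bOmega=\mathbf 0$. The distribution of $y$ exists for all $n>0$ and all $\bSigma$ if and only if at least one of the following conditions holds:
\begin{description}
\item[(a)] the span of $\bQ_1,\dots,\bQ_p$ has dimension at most two;
\item[(b)] $y=\bM\bA u$, as a function of $\bA$, for some matrix $\bM$ and vector $u$.
\end{description}
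\end{theorem}

Special pairs of quadratic forms were considered in \cite{BPR}. The sufficiency of (a) is a short consequence of a theorem of Hein\"avaara \cite{Hei}, which extends Stahl's theorem \cite{Sta} and reads as follows. For Hermitian matrices $\mathbf B_1,\mathbf B_2$ there is a positive measure $\nu$ on $\R^2$ such that
\begin{equation}\label{hei}
\tr\widetilde G(t_1\mathbf B_1+t_2\mathbf B_2)=\int G(t\cdot a)\,\nu(da),\qquad
\widetilde G(x)=\int_0^1G(sx)\frac{1-s}s\,ds,
\end{equation}
for all $t\in\R^2$ and all measurable $G$ for which $G(x)/x$ is locally integrable.

\begin{proof}
Under (b), the right-hand side of \eqref{rep} has characteristic function $\varphi_1^n$ for every real $n>0$.

Under (a), we may assume that $p=2$. We use \eqref{hei} with $\mathbf B_j=2\bSigma^{1/2}\bQ_j\bSigma^{1/2}$. The choice $G(x)=|x|$ shows that $\int|a|\,\nu(da)<\infty$. For $G(x)=(1-ix)^{-2}-1$, comparison of power series and analytic continuation give $\widetilde G(x)=-\log(1-ix)$. Hence
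\[
\log\varphi_n(t)=\frac n2\int_{\R^2}\int_0^\infty\left(e^{is\,t\cdot a}-1\right)se^{-s}\,ds\,\nu(da),
\]
which is a L\'evy--Khintchine representation.

For the converse, let $\mathcal V$ be the span of the quadratic forms $x^T\bQ_jx$, and assume that $\dim\mathcal V\ge3$. No three forms of $\mathcal V$ can be linearly independent on a plane. Otherwise, with $\bSigma$ the projection onto that plane, a linear function of $y$ would be a $2\times2$ Wishart matrix with identity covariance matrix, and this does not exist for $0<n<1$.

Let $q=(q_1,q_2,q_3)$ consist of three linearly independent forms of $\mathcal V$, and write $q(x,w)$ for the associated bilinear map. By the previous paragraph,
\[
\det[\,q(x),\,q(x,w),\,q(w)\,]=0\qquad\text{for all }x,w.
\]
There is a point $x$ with $q(x)\ne0$ at which the range of $q(x,\cdot)$ is not contained in $\R q(x)$. Indeed, otherwise the direction of $q$ would be locally constant and the three forms would be proportional. After a change of basis in their span, $q(x)=(1,0,0)$. The linear forms $\ell_j=q_j(x,\cdot)$, $j=2,3$, are then not both zero, and the determinant identity becomes $\ell_2q_3=\ell_3q_2$. Since $q_2$ and $q_3$ are linearly independent, so are $\ell_2$ and $\ell_3$. Unique factorisation gives $q_2=\ell\ell_2$ and $q_3=\ell\ell_3$ for a non-zero linear form $\ell$.

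Suppose that some $q_0\in\mathcal V$ does not vanish on the hyperplane $\{\ell=0\}$. Choose $w$ in this hyperplane with $q_0(w)\ne0$ and $(\ell_2(w),\ell_3(w))\ne0$. Then choose $w'$ with $\ell(w')\ne0$ such that $\ell_2,\ell_3$ are linearly independent on the plane spanned by $w$ and $w'$. On this plane $q_2$ and $q_3$ are linearly independent and vanish at $w$, whereas $q_0(w)\ne0$. So the three forms are linearly independent on a plane, a contradiction. Thus every form in $\mathcal V$ is divisible by $\ell$. Writing $\ell(x)=u^Tx$ gives (b).
\end{proof}

\subsection{Density under double asymptotic regime}

We next let $p$ grow with $n$. For a regular model, let $K$ be given by \eqref{K} after the reduction to $\bSigma=\bI$, and let $\hat f$ be given by \eqref{sp}. No bounds on $k$ or on the eigenvalues of $\bSigma$ and $\bOmega$ are needed.

\begin{theorem}\label{t4}
Let the model be regular and let $n\ge Cp$. Then $y$ has a continuous density $f$, which is positive exactly on $\mathcal Y=\nabla K(\Theta)$. At every point $y=\nabla K(\theta)$,
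\[
e^{-2C_1p^2/n}\le\frac{f(y)}{\hat f(y)}\le e^{2C_1p^2/n}
\]
and
\[
\left(1-\frac{2C_1p}n\right)K''(\theta)^{-1}\preceq-\nabla^2\log f(y)\preceq\left(1+\frac{2C_1p}n\right)K''(\theta)^{-1}.
\]
In particular, if $p^2/n\to0$, then $f/\hat f\to1$ uniformly on $\mathcal Y$ and over all regular models.
\end{theorem}

\begin{proof}
The proof of Theorem \ref{t1} verified (A1)--(A3) with $\alpha=n/2$. The assertions are those of Proposition \ref{p3}.
\end{proof}

Because the bounds are uniform, they pass to mixtures. This covers the product with a Gaussian vector studied in \cite{BMMP}, now with a growing number of linear combinations and with relative error in the tails.

\begin{corollary}\label{c2}
Let $\bA\sim\mathcal W_k(n,\bSigma)$ be central, with integer $n\ge Cp$, and let $z\sim\mathcal N_k(\mu,\kappa\bSigma)$, $\kappa>0$, be independent of $\bA$. Let $\bM$ be a $p\times k$ matrix with $\bM\bSigma\bM^T$ non-singular. For a fixed $u$ with $\bSigma u\ne0$, denote by $\hat f_u$ the approximation \eqref{sp} for $\bM\bA u$, extended by zero. Then $\bM\bA z$ has a density $f$ satisfying
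\[
e^{-2C_1p^2/n}\,\E\hat f_z(y)\le f(y)\le e^{2C_1p^2/n}\,\E\hat f_z(y),\qquad y\in\R^p.
\]
\end{corollary}

\begin{proof}
Almost surely $\bSigma z\ne0$. If $m_j^T$ are the rows of $\bM$, then the vectors $\bSigma m_j$ are linearly independent. Hence so are the matrices $\bSigma(m_jz^T+zm_j^T)\bSigma$. We apply Theorem \ref{t4} conditionally on $z$ and take expectations.
\end{proof}

\section{Finite sample performance}

The accuracy of Theorem \ref{t4} can be assessed without simulation. Consider the model of Theorem \ref{t2}(b), in which $y\stackrel d=\sqrt\zeta z_0$. At $y=0$ the saddlepoint is $\theta=0$ and $K''(0)=n\bI$. For even $p<n$ we obtain
\[
\frac{f(0)}{\hat f(0)}=\E\left(\frac n\zeta\right)^{p/2}
=\prod_{j=1}^{p/2}\left(1-\frac{2j}n\right)^{-1}\ge\exp\left(\frac{p(p+2)}{4n}\right).
\]
So the exponent $p^2/n$ in Theorem \ref{t4} has the optimal order. For $n=500$ the ratio is about $1.004$, $1.06$ and $3.8$ at $p=2$, $10$ and $50$, respectively.

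If $p/n\to c\in(0,1)$, then
\[
\frac1n\log\frac{f(0)}{\hat f(0)}\longrightarrow\frac{c+(1-c)\log(1-c)}2>0.
\]
Thus Theorem \ref{t1} gives existence and log-concavity in a range where the saddlepoint formula itself can be wrong by an exponentially large factor.

\section{Summary}

Any $p$ linear functions of a possibly singular and non-central Wishart matrix have a log-concave joint distribution for all real $n\ge Cp$, independently of the size of the matrix. The product of a Wishart matrix and a vector shows that this order is optimal for non-central existence and for log-concavity. It also attains the order of the error in the density approximation for regular models. In the central case, this product and the spans of two linear functions are the only collections that are infinitely divisible for every covariance matrix.

Two questions are not settled here. First, the constant $C$ given by the proof is large, and Theorem \ref{t2} only shows that it must be at least one. Second, the optimal order for existence alone in the central case is not determined. Gindikin's theorem, applied to the largest symmetric matrix with at most $p$ free entries, gives a lower bound of order $\sqrt p$, while Theorem \ref{t1} gives an upper bound of order $p$. In particular, Royen's bound for the diagonal is not improved.

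\end{document}
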